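# Myopic meets Multiscale: Convergence Rates for the Noise-Free Knowledge Gradient and Expected Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization, from $n$ exact evaluations, of a function drawn from a Matérn Gaussian process of smoothness $\nu$ on $[0,1]^d$. The knowledge gradient policy is known to be consistent in this model, but its rate of convergence has been open. We prove that its regret almost surely decays at least polynomially, with an exponent independent of $d$. When the maximizer is interior, the regret is at most $\exp(-n^{a})$ for $\nu\le 2$, and at most $n^{-(\nu-1)/(\nu-2)}$, up to logarithms, for $\nu>2$.

For expected improvement, and for the knowledge gradient with batches of two or more points, we bound the expected regret by a stretched exponential for every $\nu$ and $d$. A lower bound of the same form, with a different exponent, holds for all policies. The upper bounds rest on one inequality: after any sequence of evaluations, the value of learning the entire function exceeds the best improvement available from one point by at most a polylogarithmic factor, up to a small additive error.

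## 1 Introduction

We consider the following *Bayesian optimization* problem: a function $f$ is drawn from a known Gaussian process, and we must recommend a nearly optimal point after $n$ adaptively chosen evaluations. The problem arises in the tuning of learning algorithms and in the design of expensive computer experiments. In the latter case the evaluations are often exact, and we assume this throughout.

The Bayes-optimal policy solves a dynamic program that is too large to use. The standard remedy is to act greedily, choosing each evaluation as if it were the last. When any point may be recommended, this gives the *knowledge gradient* [9]. When only evaluated points may be recommended, it gives *expected improvement* [10, 13, 15]. (Both are defined in Section 3.)

How much is lost by looking only one step ahead? For the knowledge gradient on a continuous domain, the guarantee known to us is consistency, without a rate [3]. For expected improvement with Matérn kernels, the known rates are polynomial, with exponents that deteriorate like $1/d$ [5, 21]. In contrast, algorithms designed for particular priors converge faster than every polynomial [6, 8, 11].

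The main obstacle is that information does not have diminishing returns. Several evaluations can be valuable together although each is nearly worthless alone. For subset selection, Das and Kempe [7] handle this by comparing the joint gain of an optimal set with the gains of its elements. Here the competitor knows $f$ on a continuum, and replacing the continuum by a fixed grid loses a polynomial factor. We show that polylogarithmically many points, chosen according to the current data, suffice.

Our contributions are the following.

1. We prove that the expected improvement from knowing all of $f$ is at most $C\log^{A}(1/\varepsilon)$ times the best expected improvement from one point, plus an error of mean $O(\varepsilon)$. Here $A=2+d+2d/\nu$, and the past evaluations are arbitrary (Section 2.1).
2. We obtain almost sure rates for the unmodified, fully sequential knowledge gradient, for all $\nu$ and $d$ (Section 3.1). For an interior maximizer, the rate is stretched exponential for the Matérn 1/2 and 3/2 kernels. For the Matérn 5/2 kernel it is $n^{-3}$ up to logarithms, in every dimension.
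3. We show that the batch knowledge gradient and expected improvement have expected regret at most $C\exp(-cn^{1/(A+1)})$, for all $\nu$ and $d$ (Sections 3.2 and 3.3).
4. We show that every policy has expected regret at least $\exp(-Cn^{2\nu/(2\nu+d)})$ (Section 4).

We do not determine the optimal exponent in the stretched exponential. For the sequential knowledge gradient, we obtain only polynomial rates when $\nu>2$, or when $\nu>1$ and the maximizer is on the boundary.

### 1.1 Related Work

Vazquez and Bect [20] proved that expected improvement is consistent. Bect, Bachoc and Ginsbourger [3] proved consistency for a broad class of one-step policies, including the knowledge gradient. We use their observation that the posterior expected regret is a supermartingale. The batch knowledge gradient is due to Wu and Frazier [23].

Bull [5] studied the worst case over a ball of the reproducing kernel Hilbert space. There the minimax rate is $n^{-\nu/d}$, and he showed that expected improvement achieves $n^{-\min(\nu,1)/d}$ up to logarithms. Sample paths lie outside this space, so his results and ours concern different models. Under a Gaussian process prior, polynomial bounds are known for grid search [12] and for expected improvement [21].

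Faster rates are known for other algorithms. De Freitas, Smola and Zoghi [8] obtained a nearly exponential rate for a branch-and-bound method. Their bound holds at a fixed confidence level, for sufficiently smooth kernels, under a condition on the shape of the maximum. For Brownian motion on an interval, Calvin, Hefter and Herzwurm [6] achieved every polynomial order, and Grill, Valko and Munos [11] achieved accuracy $\varepsilon$ with $O(\log^2(1/\varepsilon))$ evaluations in expectation.

Counting near-optimal cells at each scale is standard in optimistic optimization [11, 16]. Our bound on their number uses an argument related to the winner-gap estimates of Beier and Vöcking [4]. The step from a comparison of joint and individual gains to a greedy guarantee follows Nemhauser, Wolsey and Fisher [17] and Das and Kempe [7].

## 2 Preliminaries

Let $\Omega=[0,1]^d$. Let $f$ be a centered Gaussian process on $\mathbb R^d$ with continuous paths and Matérn covariance $k(x-y)$, of smoothness $\nu>0$, unit variance and any fixed length scale. We also write $k(t)$ for the radial profile. Put $f^*=\max_\Omega f$. The maximizer $x^*$ is almost surely unique, because all increments of $f$ have positive variance [14, Lemma 2.6].

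**Definition 2.1 (Bayesian Optimization).** A policy chooses points of $\Omega$ as measurable functions of the past data, possibly using independent randomness, and observes $f$ at them. After $n$ rounds it recommends a point $\hat x_n\in\Omega$. Its *regret* is $\ell_n=f^*-f(\hat x_n)$.

Let $\mathcal F_n$ be the information after $n$ rounds and $X_n$ the set of evaluated points. We write $\mathbb E_n$, $\operatorname{Cov}_n$ and $\operatorname{sd}_n$ for conditional moments. Given $\mathcal F_n$, the process is Gaussian, with mean $m_n$ and covariance $k_n$ given by the usual formulas for the design $X_n$. We set
$$\sigma_n(x)=\operatorname{sd}_n f(x),\qquad \rho_n(x,y)=\operatorname{sd}_n\big(f(x)-f(y)\big),$$
and drop the index $n$ when it is fixed.

The reproducing kernel Hilbert space $\mathcal H$ of $k$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm $\|\cdot\|$. Write $k_x=k(\cdot-x)$. Every bounded linear functional $\Lambda$ on $\mathcal H$ satisfies
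$$\operatorname{sd}_n(\Lambda f)=\sup\{\Lambda\varphi:\ \|\varphi\|\le1,\ \varphi|_{X_n}=0\}.\tag{1}$$

The positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on $d$, the kernel, and the tolerance $\alpha$ of Section 3. Throughout, $\varepsilon>0$ is sufficiently small and $\lambda=\log(1/\varepsilon)$.

The next lemma collects the properties of the kernel that we need. It is proved in Appendix A.

**Lemma 2.2.**

(i) *For each cube $Q$ of side $r\le1$, there is a polynomial $P:\mathbb R^d\to\mathcal H$ of degree at most $\lfloor\nu\rfloor$ with $\|k_x-P(x)\|\le Cr^\nu$ on $Q$. If $\nu>1$, the first derivatives of $x\mapsto k_x-P(x)$ have norm at most $Cr^{\nu-1}$ on $Q$.*

(ii) *Let $\varphi\in C_c^\infty(\mathbb R^d)$ and $r\le1$. If the functions $\varphi_i=\varphi((\cdot-z_i)/r)$ have disjoint supports, then $\|\sum_i a_i\varphi_i\|^2\le C_\varphi r^{-2\nu}\sum_i a_i^2$.*

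(iii) *For $\beta<\nu$, the unit ball of $\mathcal H$ is bounded in $C^\beta(\Omega)$, and $\mathbb E\|f\|_{C^\beta(\Omega)}^2<\infty$. Put $\omega(t)=t^\nu\log(e+1/t)$ if $1<\nu\le2$, and $\omega(t)=t^2$ if $\nu>2$. For $\nu>1$, the seminorm*
$$|\varphi|_\omega=\sup_{x\ne y\in\Omega}\frac{|\varphi(y)-\varphi(x)-\nabla\varphi(x)\cdot(y-x)|}{\omega(|y-x|)}$$
*is bounded on the unit ball of $\mathcal H$, and $\mathbb E|f|_\omega<\infty$.*

(iv) *Let $\nu\le1$. For each $b\in\{1,\frac12,\frac14,\dots\}$ there is a smooth centered process $f_b$, jointly Gaussian with $f$, such that $\operatorname{Cov}(f_b(x),f(y))=k(x-y)$ whenever $|x-y|\ge b/2$. Its second derivatives have standard deviation at most $Cb^{\nu-2}\log(e/b)$, and the following variable is integrable:*
$$K=\sup_b\ \sup_{x\in\Omega}\ \frac{|\nabla^2f_b(x)|}{b^{\nu-2}\log^2(e/b)}.$$

We also use the behavior of $k$ near zero. For $\nu<1$, we have $1-k(t)\asymp t^{2\nu}$. For $\nu=1$,
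$$k(t)=1+c_1t^2\log t+c_2t^2+O(t^4\log(1/t)),\qquad c_1>0,\tag{2}$$
and this expansion may be differentiated termwise.

For a standard normal $Z$ and $s\ge0$, define
$$\Psi(a,s)=\mathbb E(sZ-a)_+.$$
This function is positively homogeneous and nonincreasing in $a$. It is nondecreasing and 1-Lipschitz in $s$, so $\Psi(a,s)\le s$ for $a\ge0$. It is also stable under small relative perturbations.

**Lemma 2.3.** *Let $L\ge2$.*

(i) *For all $a$ and $s\ge 0$, $\ \mathbb E\big[(sZ-a+6s/L)_+\mathbf 1\{Z\le2L\}\big]\le C\,\Psi(a,s)$.*

(ii) *If $a\ge0$, $a'\le a+s/L$ and $s'\ge(1-L^{-2})s$, then $\Psi(a,s)\le C\,\Psi(a',s')+se^{-L^2}$.*

*Proof.* At $z\le2L+6/L$, the density of $Z+6/L$ is at most $e^{6z/L}\le C$ times that of $Z$. This proves (i).

For (ii), we may take $s'=(1-L^{-2})s\ge s/2$. On $\{0\le Z\le2L\}$ we have $sZ-a\le s'Z-a'+6s'/L$, so (i) applies. Negative $Z$ contribute nothing, and $\{Z>2L\}$ contributes at most $se^{-L^2}$. ∎

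### 2.1 The Value of Perfect Information

A *reference* is a variable $U$ that is either a constant or of the form $f(x_0)$ with $x_0\in\Omega$. The following theorem compares the improvement over $U$ from knowing all of $f$ with the improvement from one point.

**Theorem 2.4.** *Let $A=2+d+2d/\nu$. For every policy, every $n$ and every sufficiently small $\varepsilon$, there is an $\mathcal F_n$-measurable $\xi\ge0$ with $\mathbb E\xi\le C\varepsilon$ such that, simultaneously for all references $U$,*
$$\mathbb E_n(f^*-U)_+\ \le\ C\lambda^A\sup_{x\in\Omega}\mathbb E_n(f(x)-U)_+\ +\ \xi .$$
*The constants and the threshold on $\varepsilon$ do not depend on the policy or on $n$.*

In particular, the reference may be chosen as a function of the data. The proof needs two lemmas. The first shows that near-optimal sets are small with very high probability.

**Lemma 2.5.** *Let $\eta>0$, $L\ge1$ and $t\in\mathbb N$. With probability at least $1-C(2^{-t}+\eta^{-d/\nu}e^{-L^2/2})$, the set $\{x\in\Omega:f(x)\ge f^*-\eta\}$ is covered by $3^dt$ cubes of side at most $\min\{1,C(L\eta)^{1/\nu}\}$.*

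*Proof.* Divide $\Omega$ into cubes of side $r$, where $1/r$ is an integer. Color them with $3^d$ colors according to their indices modulo 3. Fix a smooth function that equals 1 on $[0,1]^d$ and is supported in $(-1,2)^d$, and let $\varphi_Q$ be its rescaling to the cube $Q$. Within one color these functions have disjoint supports.

Fix a color. By Lemma 2.2(ii), there is $c_0>0$ such that, with $a=c_0r^\nu$, the map $(z_Q)\mapsto a\sum_Qz_Q\varphi_Q$ from $\ell^2$ to $\mathcal H$ has norm at most 1. So does its adjoint, and hence $k(x-y)-a^2\sum_Q\varphi_Q(x)\varphi_Q(y)$ is positive semidefinite. We may therefore realize $f$ as
$$f=f_0+a\sum_QZ_Q\varphi_Q,$$
where the $Z_Q$ are independent standard normals, independent of the continuous process $f_0$. Given $f_0$, the variables
$$Y_Q=\max_Qf=\max_Qf_0+aZ_Q$$
are independent.

Choose the smallest $r$ for which $a\ge4L\eta$. If there is none, $\Omega$ itself is the required cover. Otherwise $r\le C(L\eta)^{1/\nu}$, and there are at most $C\eta^{-d/\nu}$ cubes. Thus all $Z_Q$ are at most $L$, except with probability $C\eta^{-d/\nu}e^{-L^2/2}$.

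The normal hazard rate at $z$ is at most $1+z_+$, and so at most $2L$ for $z\le L$. For every real $y$, it follows that
$$\mathbb P(y<Y_Q\le y+\eta,\ Z_Q\le L\mid f_0)\le \frac{2L\eta}{a}\,\mathbb P(Y_Q>y\mid f_0)\le\tfrac12\,\mathbb P(Y_Q>y\mid f_0).$$

Suppose that more than $t$ cubes of this color meet the near-optimal set. Let $I$ index the $t$ largest $Y_Q$, and put $y=\max_{Q\notin I}Y_Q$. Then $Y_Q\in(y,y+\eta]$ for all $Q\in I$, since ties have probability zero.

For a fixed set $I$, condition on $f_0$ and on the variables outside $I$. The probability that $Y_Q\in(y,y+\eta]$ and $Z_Q\le L$ for all $Q\in I$ is at most $2^{-t}$ times the probability that $I$ indexes the $t$ largest values. Summing over $I$ gives $2^{-t}$. A union bound over the colors completes the proof. ∎

The second lemma bounds the posterior metric entropy inside a cube. For a reference $U$, write $v(x)=\operatorname{sd}_n(f(x)-U)$.

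**Lemma 2.6.** *Let $Q$ be a cube of side $r\le1$, and let $0<\zeta\le\eta$. The set $\{x\in Q:v(x)\le\eta\}$ can be partitioned into at most $C(1+r\zeta^{-1/\nu})^d(\eta/\zeta)^d$ sets of $\rho$-diameter at most $\zeta$.*

*Proof.* Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto the functions vanishing on $X_n$. By (1),
$$\rho(x,y)=\|\Pi k_x-\Pi k_y\|,\qquad v(x)=\|\Pi k_x-q\|,$$
where $q=0$ or $q=\Pi k_{x_0}$.

Divide $Q$ into at most $C(1+r\zeta^{-1/\nu})^d$ subcubes, so small that the error in Lemma 2.2(i) is at most $\zeta/4$. On each subcube, $p(x)=\Pi P(x)-q$ is a polynomial of bounded degree with values in a space of bounded dimension. It satisfies $\|p(x)\|\le2\eta$ on our set.

In orthonormal coordinates, compare each $p_i(x)$ with $O(\eta/\zeta)$ equally spaced thresholds in $[-2\eta,2\eta]$. With a suitable spacing, the outcomes determine $p(x)$ up to distance $\zeta/2$. A family of $s$ polynomials of bounded degree in $d$ variables has $O(s^d)$ sign patterns [18, 22]. Hence there are $O((\eta/\zeta)^d)$ classes, each of $\rho$-diameter at most $\zeta/2+2\cdot\zeta/4$. ∎

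*Proof of Theorem 2.4.* Let $L=C_1\sqrt\lambda$ for a large constant $C_1$, and let $h=f-m_n$. Put $\eta_j=2^{1-j}$ for $j\ge0$, and let $J=O(\lambda)$ be the first index with $\eta_J\le\varepsilon^2$.

*A good event.* Let $G$ be the event that both of the following hold.

- (G1) For all $x,y\in\Omega$, $\ |h(x)|\le L\sigma(x)+\varepsilon^3$ and $|h(x)-h(y)|\le L\rho(x,y)+\varepsilon^3$.
- (G2) For each $j<J$, the set $\{f\ge f^*-8L\eta_j\}$ is covered by $3^d\lceil5\lambda\rceil$ cubes of side at most $\min\{1,C(L^2\eta_j)^{1/\nu}\}$.

This event does not depend on $U$. We claim that $\mathbb P(G^c)\le C\varepsilon^2$. For (G2), apply Lemma 2.5 and a union bound over $j$.

For (G1), fix $0<\beta<\min(\nu,1)$ and a grid of mesh about $\varepsilon^{6/\beta}$. By conditional Gaussian tail bounds, both inequalities hold on the grid without the additive term, except with probability $\varepsilon^2$. Since $\mathbb E\|h\|_{C^\beta}\le2\,\mathbb E\|f\|_{C^\beta}$, we have $\|h\|_{C^\beta}\le\varepsilon^{-2}$ except with probability $C\varepsilon^2$. Also, $\rho(x,x')\le C|x-x'|^\beta$. Passing from the grid to $\Omega$ therefore costs at most $C\varepsilon^4+CL\varepsilon^6\le\varepsilon^3$.

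*Locating the maximizer.* Fix the data and a reference $U$. Put $F=f-U$ and $\mu=\mathbb E_nF$. Since $v\le2$, the sets
$$V_j=\{\eta_j/2<v\le\eta_j\}\quad(j<J),\qquad V_J=\{v\le\eta_J\}$$
partition $\Omega$. On $G$, we have $|F-\mu|\le2L\eta_j$ throughout $V_j$. For $j<J$, define
$$B_j=\Big\{x\in V_j:\ \mu(x)\ge\sup_{V_j}\mu-4L\eta_j\Big\}.$$
Call $j$ *small* if $B_j$ has a cover of the kind described in (G2). This property is determined by the data and $U$.

Suppose that $G$ holds and $x^*\in V_j$ with $j<J$. Comparing $F(x^*)$ with $F(x)$ for $x\in V_j$ shows that $x^*\in B_j$. Moreover, every $x\in B_j$ satisfies
$$F(x)\ge\mu(x)-2L\eta_j\ge\mu(x^*)-6L\eta_j\ge F(x^*)-8L\eta_j.$$
By (G2), $j$ is small. Thus some of the sets $B_j$ may be large, but on $G$ the maximizer avoids their scales.

*Choosing the points.* For each small $j$, apply Lemma 2.6 with $\zeta=\eta_j/L^2$ to the cubes covering $B_j$. This partitions $B_j$ into at most $C\lambda L^{4d/\nu+2d}$ pieces. From each piece, choose a point $z$ at which $\mu$ is within $\eta_j/L$ of its supremum on the piece. The set $T$ of all chosen points has $|T|\le C\lambda^A$.

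If $G$ holds and $x^*$ lies in the piece of $z$, then (G1) gives
$$F(x^*)\le F(z)+3\eta_j/L\le F(z)+6v(z)/L,\qquad F(z)-\mu(z)\le2Lv(z).$$
Choose one more point $z_0\in V_J$ at which $\mu$ is within $\varepsilon^2$ of its supremum on $V_J$. If $V_J$ is empty, take any $z_0\in\Omega$. If $G$ holds and $x^*\in V_J$, then $F(x^*)\le F(z_0)+\varepsilon$. In every case, $F(x^*)\le F(z_0)+2\|f\|_\infty$, where the norm is taken over $\Omega$. Therefore
$$F(x^*)_+\le\sum_{z\in T}\Big(F(z)+\frac{6v(z)}L\Big)_+\mathbf 1\{F(z)-\mu(z)\le2Lv(z)\}+F(z_0)_++\varepsilon+2\|f\|_\infty\mathbf 1_{G^c}.$$

Take conditional expectations and apply Lemma 2.3(i) to each summand. This proves the theorem with $\xi=\varepsilon+2\,\mathbb E_n[\|f\|_\infty\mathbf 1_{G^c}]$, whose mean is at most $C\varepsilon$ by the Cauchy–Schwarz inequality. ∎

## 3 Analysis of the Policies

We now apply Theorem 2.4 to three policies. Each is allowed to maximize its criterion only up to a fixed factor $\alpha\in(0,1]$. The letter $B$ denotes an exponent that depends only on $\nu$ and $d$ and may change between occurrences.

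### 3.1 Knowledge Gradient

**Definition 3.1 (Knowledge Gradient).** After $n$ evaluations, the policy does the following.

1. It recommends a maximizer $\hat x_n$ of $m_n$ over $\Omega$.
2. For $x\in\Omega$, it computes $\mathrm{KG}_n(x)=\mathbb E_n[\max_\Omega m_{n+1}]-\max_\Omega m_n$, where $m_{n+1}$ is the posterior mean after an evaluation at $x$.
3. It evaluates a point $x_{n+1}$ with $\mathrm{KG}_n(x_{n+1})\ge\alpha\delta_n$, where $\delta_n=\sup_\Omega\mathrm{KG}_n$.

**Theorem 3.2.** *There are $a,B>0$, depending only on $\nu$ and $d$, such that the regret of the knowledge gradient almost surely satisfies the following for all large $n$.*

- (a) *If $\nu\le1$, then $\ell_n\le\exp(-n^a)$.*
- (b) *If $1<\nu\le2$ and $x^*$ is interior, then $\ell_n\le\exp(-n^a)$.*
- (c) *If $\nu>2$ and $x^*$ is interior, then $\ell_n\le n^{-(\nu-1)/(\nu-2)}\log^Bn$.*
- (d) *If $\nu>1$ and $x^*$ is on the boundary, then $\ell_n\le n^{-1/(16\nu^2)}$. If $x^*$ is a vertex, then $\ell_n=0$.*

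We first record some consequences of the definition. Write $r_n=\mathbb E_n\ell_n=\mathbb E_nf^*-\max m_n$. Then
$$\mathbb E_nr_{n+1}\le r_n-\alpha\delta_n,\qquad\delta_n\le r_n.\tag{3}$$
For fixed $n$, take the reference $U=f(\hat x)$ and put
$$\Gamma(y)=m(\hat x)-m(y),\quad v(y)=\rho(y,\hat x),\quad\hat\sigma=\sigma(\hat x),\quad W=\sup_{y\in\Omega}\Psi(\Gamma(y),v(y)).$$
Theorem 2.4 states that
$$r_n\le C\lambda^AW_n+\xi.\tag{4}$$
Our task is to bound $W$, which is the value of comparing two points, by the value $\delta$ of one evaluation.

An evaluation at $x$ changes the mean to $m+Zw_x$, where $w_x=k_n(\cdot,x)/\sigma(x)$, and $w_x=0$ if $\sigma(x)=0$. We have $\|w_x\|\le1$ and $|w_x|\le\sigma\le1$, so $\delta\le2$. Comparing the new mean at $y$ and at $\hat x$ gives
$$\delta\ge\Psi\big(\Gamma(y),|w_x(y)-w_x(\hat x)|\big)\qquad\text{for all }x,y\in\Omega.\tag{5}$$
For $x=y$, the second argument is at least $\sigma(y)-\hat\sigma\ge v(y)-2\hat\sigma$. Hence
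$$\delta\ge\Psi\big(\Gamma(y),(v(y)-2\hat\sigma)_+\big),\qquad W\le\delta+2\hat\sigma.\tag{6}$$
Next, $v(y)^2=\sigma(y)[w_y(y)-w_y(\hat x)]-\hat\sigma[w_{\hat x}(y)-w_{\hat x}(\hat x)]$. When $v(y)>0$, one of the choices $x=y$ and $x=\hat x$ therefore gives
$$\delta\ge\Psi\Big(\Gamma(y),\frac{v(y)^2}{\sigma(y)+\hat\sigma}\Big).\tag{7}$$

Our bounds on $W$ hold under conditions that the data eventually satisfy. If $\nu>2$, fix $\beta\in(2,\min(\nu,3))$.

**Definition 3.3 (Regular Data).** Fix one of the cases (a)–(d) and $\kappa\in(0,\frac12)$. The data at time $n\ge1$ are *$\kappa$-regular* for that case if the following hold.

- There is a unit vector $u$ with $\hat x+tu\in\Omega$ for $|t|\le\kappa$. In cases (b) and (c), this holds for every unit vector.
- In case (a), $\mathbb E_nK\le1/\kappa$. In the other cases, $|m|_\omega\le1/\kappa$.
- In case (c), $\|m\|_{C^\beta(\Omega)}\le1/\kappa$, and $\Gamma(y)\ge\kappa|y-\hat x|^2$ for all $y\in\Omega$.

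These conditions are $\mathcal F_n$-measurable.

**Lemma 3.4.** *Almost surely, $\hat x_n\to x^*$, and one of the following holds.*

1. *We have $\nu>1$, $x^*$ is a vertex, and $\hat x_n=x^*$ for all large $n$.*
2. *For some $\kappa$, the data at all large times are $\kappa$-regular for the case that applies to $\nu$ and $x^*$.*

*Proof.* Nonnegative martingales are almost surely bounded. Since $m_n=\mathbb E_nf$, each norm or seminorm of $m_n$ from Lemma 2.2(iii) is almost surely bounded in $n$. The same holds for $\mathbb E_nK$ when $\nu\le1$.

By (3), $\sum_n\mathbb E\delta_n<\infty$, so $\delta_n\to0$ almost surely. By (7), $\delta_n\ge\Psi(2\|m_n\|_\infty,\frac12\sup v_n^2)$. Hence $W_n\le\sup v_n\to0$ almost surely. Bounded convergence and (4) give $\mathbb E\ell_n\to0$. Thus $\hat x_n\to x^*$ in probability, and $x^*$ is measurable with respect to the completion of $\mathcal F_\infty$.

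By martingale convergence, $m_n\to m_\infty=\mathbb E[f\mid\mathcal F_\infty]$ almost surely in $C^j(\Omega)$, for each integer $0\le j<\nu$. Under the conditional law given $\mathcal F_\infty$, almost all paths have the same unique maximizer $x^*$. It is therefore the unique maximizer of their average $m_\infty$, and $\hat x_n\to x^*$ almost surely. Unless $x^*$ is a vertex, the first regularity condition follows.

Suppose that $\nu>2$ and $x^*$ is interior. At a fixed point, the gradient and Hessian of $f$ are independent nondegenerate Gaussians whose laws do not depend on the point. By [2, Proposition 6.5], $f$ almost surely has no degenerate critical point. So $\nabla^2f(x^*)$ is negative definite, and hence so is its conditional average $\nabla^2m_\infty(x^*)$. For large $n$, the functions $m_n$ are then uniformly strongly concave on a fixed ball around $x^*$. Outside that ball they are uniformly below their maxima. This gives the quadratic bound on $\Gamma$.

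It remains to consider vertices. Let $\nu>1$. The partial derivatives of $f$ at the vertices are almost surely nonzero. If $x^*$ is a vertex, all inward partial derivatives of $f$ there are negative, and the same holds for $m_\infty$. Convergence in $C^1$ forces $\hat x_n=x^*$ for large $n$.

Let $\nu\le1$, and let $D_t$ be the increment of $f$ over distance $t$ along an edge from a given vertex. For fixed $s>0$,
$$\operatorname{Cov}(D_t,D_s)=O(t)+\tfrac12\operatorname{Var}D_t\qquad(t\to0),$$
while $\operatorname{sd}(D_t)/t\to\infty$. We can thus choose $t_i\to0$ so that $D_{t_i}$ and $D_{t_j}$ have absolute correlation at most $2^{-j}$ for $i<j$. By Chebyshev's inequality, almost surely some $D_{t_i}$ is positive. Hence $x^*$ is almost surely not a vertex. ∎

The next lemma is the main step. Set
$$\theta=1\ \text{ in cases (a) and (b)},\qquad\theta=\frac{\nu-1}{2\nu-3}\ \text{ in case (c)},\qquad\theta=\frac1{4\nu}\ \text{ in case (d)}.$$
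In the rest of this subsection, the constants and the threshold on $\varepsilon$ may depend on $\kappa$. The exponents do not.

**Lemma 3.5.** *For $\kappa$-regular data and all sufficiently small $\varepsilon$,*
$$W\le\lambda^B\delta^\theta+2\varepsilon.$$
*In cases (a), (b) and (d), we also have $\hat\sigma\le\lambda^B\delta^\theta+\varepsilon$.*

*Proof.* By (6) and $\delta\le2$, the second claim implies the first in the three cases where it is made.

*Case (a).* If $\hat x\in X_n$, then $\hat\sigma=0$. Otherwise let $b$ be the largest power of $\frac12$ not exceeding $\min\{\kappa,\operatorname{dist}(\hat x,X_n)\}$. Within distance $b$ of $\hat x$, we have $\sigma\le Cb^\nu$ if $\nu<1$, and $\sigma\le Cb\sqrt{\log(e/b)}$ if $\nu=1$. We may therefore assume $b\ge\varepsilon^{2/\nu}$, so that $\log(e/b)\le C\lambda$.

For $|x-\hat x|\le b/2$, the variables $f(x)$ and $f_b(x)$ have the same prior covariances with the observed values. Thus $m(x)=\mathbb E_nf_b(x)$. Since $\hat x$ maximizes $m$ along the direction $u$, Lemma 2.2(iv) gives
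$$\Gamma(\hat x+tu)\le C\lambda^2b^{\nu-2}t^2\qquad(|t|\le b/2).\tag{8}$$

Suppose that $\nu<1$. Take $t=b\lambda^{-2/(1-\nu)}$ and $y=\hat x+tu$. A bump of radius $t$ centered at $y$ vanishes on $X_n\cup\{\hat x\}$, so (1) and Lemma 2.2(ii) give $v(y)\ge ct^\nu$. The second argument in (7) is therefore at least $s=ct^{2\nu}/b^\nu$. By (8), $\Gamma(y)/s\le C\lambda^{-2}\le1$. Consequently,
$$\delta\ge\Psi(s,s)=cs\ge\lambda^{-B}\hat\sigma.$$

Suppose that $\nu=1$. Take $r=b\lambda^{-3}$ and $t=r\lambda^{-3}$, and put
$$D_1=f(\hat x+tu)-f(\hat x),\qquad D_2=f(\hat x)-2f(\hat x+ru)+f(\hat x+2ru).$$
With these points held fixed, the prior covariance of $D_1$ and $D_2$ is
$$t\,[2k'(r)-k'(2r)]+O(t^2\lambda).$$
By (2), its absolute value is at least $ctr$. Conditioning subtracts the covariance of the projections of $D_1$ and $D_2$ onto the observed values. The projection of $D_2$ is unchanged when $f$ is replaced by $f_b$. The subtracted term is thus at most
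$$C\,t\sqrt\lambda\cdot r^2b^{-1}\lambda=Ctr\lambda^{-3/2}$$
in absolute value. Hence one of the three points $x$ in $D_2$ has $|\operatorname{Cov}_n(D_1,f(x))|\ge ctr$. For this $x$ and $y=\hat x+tu$, the second argument in (5) is at least $s=ct\lambda^{-7/2}$. By (8), $\Gamma(y)\le Ct\lambda^{-4}\le s$. Again, $\delta\ge cs\ge\lambda^{-B}\hat\sigma$.

*An informative evaluation for $\nu>1$.* In cases (b) and (c), choose the unit vector $u$ that maximizes $g=\operatorname{sd}_n(\partial_uf(\hat x))$. In case (d), take $u$ from Definition 3.3 and define $g$ by the same formula. Since $X_n$ is finite, (1) gives $0<g\le C$. Put
$$\tau=c_0g^{1/(\nu-1)},\qquad b=\min\{\kappa,\operatorname{dist}(\hat x,X_n)\},$$
where $c_0$ is a small constant, so that in particular $\tau\le\kappa$. If $b>0$, there is a bump of radius $b$ around $\hat x$ with slope 1 in direction $u$ at $\hat x$ and norm at most $Cb^{1-\nu}$. By (1), $g\ge cb^{\nu-1}$, and so $b\le C\tau$.

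Let $S$ be the maximum of $\sigma$ on the segment $\{\hat x+tu:|t|\le\tau\}$. We claim that
$$\hat\sigma\le S\le C\tau,\qquad\text{and}\qquad S\le C\omega(\tau)\ \text{ in cases (b) and (c)}.\tag{9}$$
If $b=\kappa$, then $\tau\ge c$, and the claim follows from $\sigma\le1$. Otherwise some $x'\in X_n$ lies within $C\tau$ of $\hat x$, and $\sigma(x)=\rho(x,x')\le C\tau$ on the segment. In cases (b) and (c), expanding $f(x)$ and $f(x')$ around $\hat x$ gives $\rho(x,x')\le C(g\tau+\omega(\tau))\le C\omega(\tau)$.

The function $\psi(y)=\operatorname{Cov}_n(f(y),\partial_uf(\hat x))/g$ has $\|\psi\|=1$ and $\partial_u\psi(\hat x)=g$. By Lemma 2.2(i), it is within $C\tau^\nu$ of a polynomial of bounded degree on the segment. The slope of this polynomial at $\hat x$ is at least $g-C\tau^{\nu-1}\ge g/2$. By equivalence of norms on polynomials, its absolute value reaches $c\tau g$ somewhere on the segment. The constants in the last three sentences do not depend on $c_0$. For small $c_0$, some $x$ on the segment therefore has $|\psi(x)|\ge c\tau g/2$. For this point,
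$$p:=|\partial_uw_x(\hat x)|=\frac{g|\psi(x)|}{\sigma(x)}\ge\frac{c\,\tau^{2\nu-1}}{S},\qquad p\le C.\tag{10}$$

Since $\partial_um(\hat x)=0$, for $0<t\le\kappa$ we have
$$\Gamma(\hat x+tu)\le C\omega(t),\qquad|w_x(\hat x+tu)-w_x(\hat x)|\ge pt-C\omega(t).$$
Thus (5) gives $\delta\ge cpt$ whenever $\omega(t)/(pt)$ is below a small constant. For $\nu>2$, take $t=cp$. For $\nu\le2$, we may assume $\tau\ge\varepsilon^2$, since otherwise $\hat\sigma\le\varepsilon$. Then $\log(e+1/p)\le C\lambda$, and we can take $t=(p/\lambda^2)^{1/(\nu-1)}$. We obtain
$$\delta\ge cp^2\quad(\nu>2),\qquad\delta\ge\lambda^{-B}p^{\nu/(\nu-1)}\quad(1<\nu\le2).\tag{11}$$

*Case (b).* By (9) and (10), $\hat\sigma\le C\lambda\tau^\nu$ and $p\ge c\tau^{\nu-1}/\lambda$. By (11), $\hat\sigma\le\lambda^B\delta$.

*Case (d).* Here $\hat\sigma\le C\tau$ and $p\ge c\tau^{2\nu-2}$. Both parts of (11) imply $\delta\ge\lambda^{-B}\tau^{4\nu}$, which proves the claim.

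*Case (c).* Now $S\le C\tau^2$, so $\delta\ge c\tau^{4\nu-6}$. Consequently,
$$g^2\le C\delta^\theta,\qquad\hat\sigma\le C\delta^{1/(2\nu-3)}.\tag{12}$$
Put $L=\sqrt\lambda$ and $R=L^{-4/(\beta-2)}\le\kappa$. If $\hat\sigma>R^2L^{-4}$, then $\delta\ge\lambda^{-B}$ by (12), and the claim follows from $W\le2$. Assume therefore that $\hat\sigma\le R^2L^{-4}$.

Let $y=\hat x+tu'\in\Omega$, with $|u'|=1$ and $t>0$. If $\Gamma(y)\ge2Lv(y)$, then $\Psi(\Gamma(y),v(y))\le\varepsilon$. Otherwise, regularity gives
$$v(y)\ge\kappa t^2/(2L).\tag{13}$$
We distinguish three ranges of $t$.

If $t\le L^4g$, then $\Psi(\Gamma(y),v(y))\le v(y)\le tg+Ct^2\le CL^8g^2$, and (12) applies.

If $t\ge R$, then (13) gives $2\hat\sigma\le v(y)/L^2$. Lemma 2.3(ii) and (6) yield $\Psi(\Gamma(y),v(y))\le C\delta+2\varepsilon$.

Finally, let $L^4g<t<R$. We move $y$ outward to $y'=\hat x+Ru'$. Put $q_1=-\frac12\partial_{u'}^2m(\hat x)$ and $q_2=\frac12\operatorname{sd}_n(\partial_{u'}^2f(\hat x))$. For $t\le s\le R$, Taylor's formula and $sg+s^\beta\le2s^2L^{-4}$ give
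$$\Gamma(\hat x+su')=s^2\big(q_1+O(L^{-4})\big),\qquad v(\hat x+su')=s^2\big(q_2+O(L^{-4})\big).$$
The numbers $(t/R)^2\Gamma(y')$ and $(t/R)^2(v(y')-2\hat\sigma)$ therefore differ from $\Gamma(y)$ and $v(y)$, respectively, by at most $Ct^2L^{-4}$. By (13), this is at most $v(y)/L^2$. Lemma 2.3(ii), homogeneity and (6) now give
$$\Psi(\Gamma(y),v(y))\le C(t/R)^2\,\Psi\big(\Gamma(y'),v(y')-2\hat\sigma\big)+2\varepsilon\le C\delta+2\varepsilon.$$
Taking the supremum over $y$ completes the proof. ∎

The last lemma converts a one-step inequality into a rate.

**Lemma 3.6.** *Let $(y_n)_{n\ge N}$ be nonnegative and nonincreasing, and let $0<\theta\le1$. Suppose that for all $n\ge N$ and all $\varepsilon\le\varepsilon_0$,*
$$y_n\le C\lambda^B\big((y_n-y_{n+1})^\theta+\varepsilon\big).$$
*If $\theta=1$, then $y_n=O(\exp(-cn^{1/(B+1)}))$. If $\theta<1$, then $y_n=O(n^{-\theta/(1-\theta)}\log^{B/(1-\theta)}n)$.*

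*Proof.* Let $i$ be large and take $\varepsilon=4^{-i}$. As long as $y_n>2^{-i-1}$, each step decreases $y_n$ by at least $c(2^ii^B)^{-1/\theta}$. In particular, $y_n$ falls below a suitable fixed power of $\frac12$ after a bounded number of steps. From then on, passing from $2^{-i}$ to $2^{-i-1}$ takes $O(2^{i(1-\theta)/\theta}i^{B/\theta})$ steps. Summing over $i$ gives both bounds. ∎

*Proof of Theorem 3.2.* Lemma 3.4 settles the case of a vertex. Fix one of the four cases, a rational $\kappa$ and an integer $N\ge1$. For $n\ge N$, let $I_n$ be the indicator that the data are $\kappa$-regular at all times $N,\dots,n$. Put $Y_n=r_nI_n$ and $y_n=\mathbb EY_n$.

By (3), $Y_n$ is a nonnegative supermartingale, and $y_n-y_{n+1}\ge\alpha\,\mathbb E[\delta_nI_n]$. By (4), Lemma 3.5 and Jensen's inequality, $(y_n)$ satisfies the hypothesis of Lemma 3.6. The maximal inequality gives
$$\mathbb P\Big(\sup_{n\ge2^j}Y_n>j^2y_{2^j}\Big)\le j^{-2}.$$
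Apply the Borel–Cantelli lemma and take the countable union over $\kappa$ and $N$. By Lemma 3.4, almost surely when $x^*$ is not a vertex, for all large $n$,
$$r_n\le\exp(-n^{a'})\ \text{ in cases (a), (b)},\qquad r_n\le n^{-\theta/(1-\theta)}\log^Bn\ \text{ in cases (c), (d)},\tag{14}$$
where $a'>0$ depends only on $\nu$ and $d$.

It remains to pass from $r_n$ to $\ell_n$. We have $\mathbb P(\ell_n>n^2r_n)\le n^{-2}$, which proves (a) and (b) with any $a<a'$.

For (c), let $n_j=2^j$. The process $(\mathbb E_n\ell_{n_j})_{n\ge n_j}$ is a nonnegative martingale starting at $r_{n_j}$. Almost surely, for all large $j$, it never exceeds $j^2r_{n_j}$. By regularity, for $n\ge n_j$,
$$\kappa|\hat x_n-\hat x_{n_j}|^2\le m_n(\hat x_n)-m_n(\hat x_{n_j})\le\mathbb E_n\ell_{n_j}\le j^2r_{n_j}.$$
Letting $n\to\infty$ gives the same bound for $\kappa|x^*-\hat x_{n_j}|^2$. Hence $|\hat x_n-x^*|^2\le4j^2r_{n_j}/\kappa$ for all $n\ge n_j$. Part (c) now follows from $\ell_n\le|f|_\omega|\hat x_n-x^*|^2$ and $\theta/(1-\theta)=(\nu-1)/(\nu-2)$.

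For (d), let $n_j\le n<n_{j+1}$. Given $\mathcal F_n$, the variable $\ell_n-\ell_{n_j}=f(\hat x_{n_j})-f(\hat x_n)$ is Gaussian. Its mean is nonpositive, and its standard deviation is at most $\hat\sigma_{n_j}+\hat\sigma_n$. Almost surely, for large $n$,
$$\ell_n\le j^2r_{n_j}+2\sqrt{\log n}\,(\hat\sigma_{n_j}+\hat\sigma_n).$$
Lemma 3.5 with $\varepsilon=1/n$, together with (3), gives $\hat\sigma_n\le r_n^\theta\log^Bn+1/n$. By (14), $\ell_n\le n^{-\theta^2/(1-\theta)}\log^Bn$, which is eventually below $n^{-\theta^2}$. ∎

### 3.2 Batch Knowledge Gradient

With two evaluations per round, the comparison measured by $W$ can be made directly. No condition on $\nu$ or $x^*$ is then needed.

**Definition 3.7 (Batch Knowledge Gradient).** Fix $q\ge2$. In each round, the policy evaluates $q$ points that maximize $\mathbb E_n[\max m_{n+1}]-\max m_n$ up to the factor $\alpha$. It recommends a maximizer of the posterior mean.

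**Theorem 3.8.** *For all $\nu$ and $d$, the batch knowledge gradient satisfies, after $n$ rounds,*
$$\mathbb E\ell_n\le C\exp\big(-c\,n^{1/(3+d+2d/\nu)}\big).$$

*Proof.* A batch containing $y$ and $\hat x_n$ has gain at least
$$\mathbb E_n\max\{f(y),f(\hat x_n)\}-m_n(\hat x_n)=\mathbb E_n(f(y)-f(\hat x_n))_+.$$
So $y_n=\mathbb E\ell_n$ satisfies $y_n-y_{n+1}\ge\alpha\,\mathbb EW_n$. Inequality (4) holds for any design, and it gives $y_n\le C\lambda^A(y_n-y_{n+1})+C\varepsilon$. Apply Lemma 3.6 with $\theta=1$ and $B=A$. ∎

### 3.3 Expected Improvement

**Definition 3.9 (Expected Improvement).** The policy starts at an arbitrary point. After $n\ge1$ evaluations, it does the following.

1. It recommends an evaluated point of largest value $M_n=\max_{i\le n}f(x_i)$.
2. It evaluates a point that maximizes $\mathbb E_n(f(x)-M_n)_+$ up to the factor $\alpha$.

**Theorem 3.10.** *For all $\nu$ and $d$, expected improvement satisfies*
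$$\mathbb E\ell_n\le C\exp\big(-c\,n^{1/(3+d+2d/\nu)}\big).$$

*Proof.* We have $\ell_n=(f^*-M_n)_+$ and $\ell_n-\ell_{n+1}=(f(x_{n+1})-M_n)_+$. Put $y_n=\mathbb E\ell_n$. Theorem 2.4 with $U=M_n$ gives $y_n\le C\lambda^A(y_n-y_{n+1})+C\varepsilon$. Apply Lemma 3.6 with $\theta=1$ and $B=A$. ∎

## 4 A Lower Bound

We next show that the stretched exponentials in Theorems 3.8 and 3.10 cannot be replaced by exponentials, whatever the policy. Nearly flat functions are rare, but they are hard to optimize.

**Theorem 4.1.** *Every policy that makes $n\ge1$ evaluations has*
$$\mathbb E\ell_n\ge\exp\big(-Cn^{2\nu/(2\nu+d)}\big).$$

*Proof.* By the pigeonhole principle, a fixed grid of $O(n)$ points contains a point $y$ at distance at least $cn^{-1/d}$ from $X_n\cup\{\hat x_n\}$. Put $D=f(y)-f(\hat x_n)$. By (1) and Lemma 2.2(ii), $\operatorname{sd}_nD\ge v_0:=cn^{-\nu/d}$.

For real $z$ and $s\ge0$, a change of measure and the Cauchy–Schwarz inequality give
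$$\mathbb P(Z\ge z)=\mathbb E\big[\mathbf 1\{Z\ge z+s\}e^{sZ-s^2/2}\big]\le\mathbb P(Z\ge z+s)^{1/2}e^{s^2/2}.$$
Hence, for every $\eta>0$,
$$\mathbb P(D\ge v_0\mid\mathcal F_n)\ge e^{-(1+2\eta/v_0)^2}\,\mathbb P(D\ge-2\eta\mid\mathcal F_n)^2.$$
We have $\ell_n\ge D_+$, and $\|f\|_\infty\le\eta$ implies $D\ge-2\eta$. By Jensen's inequality,
$$\mathbb E\ell_n\ge v_0\,e^{-(1+2\eta/v_0)^2}\,\mathbb P(\|f\|_\infty\le\eta)^2.$$
The Matérn process satisfies $\mathbb P(\|f\|_\infty\le\eta)\ge\exp(-C\eta^{-d/\nu})$ for $\eta\le1$ [19, Lemma 3]. Choose $\eta$ so that $\eta^{-d/\nu}=n^{2\nu/(2\nu+d)}$. Then $(\eta/v_0)^2\le Cn^{2\nu/(2\nu+d)}$ as well, and the theorem follows. ∎

## 5 Discussion and Concluding Remarks

Under a Matérn prior with exact evaluations, one step of lookahead gives fast convergence. Expected improvement and the batch knowledge gradient reach expected regret $\varepsilon$ in $O(\log^{3+d+2d/\nu}(1/\varepsilon))$ rounds, and every policy needs $\Omega(\log^{1+d/(2\nu)}(1/\varepsilon))$ evaluations. For fixed $\nu$, both exponents are linear in $d$. Closing the gap between them remains open. Our constants depend on the dimension, and we have not optimized them.

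For the sequential knowledge gradient, our guarantees are almost sure rather than in expectation. The polynomial losses in cases (c) and (d) enter through (10). The uncertainty in a function value can be much larger than the part of it that concerns the slope at the current recommendation. We do not know whether this actually slows the policy down. By Theorem 3.8, a second evaluation per round removes the difficulty.

## A Estimates for the Matérn Kernel

*Proof of Lemma 2.2.* (i) Under the spectral isometry, $k_x$ corresponds to $\zeta\mapsto e^{i\zeta\cdot x}$, and the spectral density is comparable to $(1+|\zeta|)^{-2\nu-d}$. Let $j=\lfloor\nu\rfloor$. For $|\zeta|\le1/r$, let $P(x)$ be the degree-$j$ Taylor polynomial of $e^{i\zeta\cdot x}$ at the center of $Q$. For other $\zeta$, let it be zero. The squared error is at most
$$C\int\min\{1,(r|\zeta|)^{2j+2}\}\,(1+|\zeta|)^{-2\nu-d}\,d\zeta\le Cr^{2\nu},$$
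because $j+1>\nu$. For first derivatives, the first factor becomes $|\zeta|^2\min\{1,(r|\zeta|)^{2j}\}$. When $\nu>1$, the integral is then at most $Cr^{2\nu-2}$.

(ii) For an integer $j\ge0$, disjointness of the supports bounds the squared $H^j$ norm by $C_\varphi r^{d-2j}\sum_ia_i^2$. Interpolate between $j=0$ and an integer $j\ge\nu+d/2$.

(iii) Let $\gamma$ be a multi-index with $|\gamma|<\nu$, and let $t=|x-y|$. The spectral representation gives
$$\mathbb E|\partial^\gamma f(x)-\partial^\gamma f(y)|^2\le Ct^{2\min(\nu-|\gamma|,1)}\log(e+1/t).$$
By (1) with no observations, the same bound holds for the squared increments of $\partial^\gamma\varphi$ when $\|\varphi\|\le1$. By Dudley's theorem on moduli of continuity and Gaussian concentration [1, Chapters 1 and 2], the paths obey the corresponding bound with one more factor $\sqrt{\log(e+1/t)}$ and a square-integrable constant. This gives the Hölder bounds. For $1<\nu\le2$, integrating the bound on gradient increments along a segment gives the claims about $|\cdot|_\omega$. For $\nu>2$, they follow from the $C^2$ bounds.

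(iv) Let $\chi$ be smooth, equal to 0 on $\{|z|\le\frac14\}$ and to 1 on $\{|z|\ge\frac12\}$. Put
$$k^b(z)=1+\chi(z/b)\,(k(z)-1).$$
This is a Schwartz function that agrees with $k$ for $|z|\ge b/2$. Let $f_b(x)$ be the image of $k^b(\cdot-x)$ under the isometry that sends $k_y$ to $f(y)$. Then $\operatorname{Cov}(f_b(x),f(y))=k^b(y-x)$ and $\operatorname{sd}(\partial^\gamma f_b(x))=\|\partial^\gamma k^b\|$.

For $\nu\le1$, the series expansion of the Bessel function gives
$$|\partial^\gamma(k-1)(z)|\le C_\gamma|z|^{2\nu-|\gamma|}\log(e+1/|z|)$$
on bounded sets, for $z\ne0$. At infinity, $k$ and all its derivatives decay exponentially.

Split $\partial^\gamma k^b$ by a smooth dyadic partition of unity. By interpolation as in (ii), the piece at radius $r\in[b/4,1]$ has norm at most $Cr^{\nu-|\gamma|}\log(e/b)$, and the remaining piece has bounded norm. For $|\gamma|\in\{2,3\}$, the sum over the radii is geometric, so
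$$\|\partial^\gamma k^b\|\le Cb^{\nu-|\gamma|}\log(e/b).$$

After division by $b^{\nu-2}\log(e/b)$, each second derivative of $f_b$ therefore has bounded variance and canonical metric at most $C|x-y|/b$. By Dudley's bound and Gaussian concentration, the supremum of its absolute value over $\Omega$ exceeds $C\sqrt{\log(e/b)}+s$ with probability at most $2e^{-cs^2}$. A union bound over $b=2^{-j}$ gives, for large $s$,
$$\mathbb P(K>s)\le C\sum_{j\ge0}e^{-cs^2(j+1)^2}.$$
Hence $K$ is integrable. ∎
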